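# Fully Actuated Linear-Quadratic Mean Field Games with Gaussian Coupling: A Threshold for the Invariant Subspace Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies infinite horizon linear quadratic (LQ) mean field games as the state dimension $n$ tends to infinity. The agents are fully actuated, the data are uniformly bounded with well conditioned positive weights, and the coupling matrix has independent $N(0,\sigma^2/n)$ entries. We identify an explicit critical value of $\sigma$. Below it, the mean field equations have a unique solution with probability tending to one. Above it, unique solvability fails with probability tending to one, provided the dynamics are either reversible or irreversible in a positive fraction of directions. In the latter case, if the state weight is a multiple of the identity, two outcomes each have limiting probability $1/2$: no solution for almost every initial mean, and a continuum of solutions for every initial mean.

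## I. Introduction

Mean field game theory replaces a game of many players by a pair of forward and backward equations [9], [12]. For LQ models these equations are linear, and they are usually solved under a contraction or monotonicity condition [2], [9], [18]. Chen and Huang [5] proposed a spectral approach. For social optimization [10], a Hamiltonian structure supplies the required splitting of the eigenvalues. For games this structure is lost, and the splitting is taken as a hypothesis. The same hypothesis characterizes stabilizing solutions of a nonsymmetric Riccati equation [11], and such solutions yield asymptotic Nash equilibria [21]. We ask when it actually holds.

Consider $N$ players with states in $\mathbb R^n$, and with dynamics and costs
$$dx_i=(Ax_i+Bu_i)dt+DdW_i,\qquad J_i=\mathbb E\int_0^\infty e^{-\rho t}\big[|x_i-\Gamma x^{(N)}-\eta|_Q^2+u_i^TRu_i\big]dt .$$
Here $\rho>0$, $Q>0$, $R>0$, and $x^{(N)}$ is the average state. Put $M=BR^{-1}B^T$ and $A_\rho=A-\frac\rho2I$. Let $\Pi$ be the stabilizing solution of $\Pi A_\rho+A_\rho^T\Pi-\Pi M\Pi+Q=0$. The mean field equations are
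$$\dot{\bar x}=(A-M\Pi)\bar x-Ms,\qquad \dot s=Q\Gamma\bar x+(\rho I-A^T+\Pi M)s+Q\eta,\qquad \bar x(0)=x_0. \tag{1}$$
As in [5], a *solution* is one for which $e^{-\rho t/2}(\bar x,s)$ decays exponentially. The rescaled system has the coefficient matrix
$$M_{\rm mfg}=\begin{bmatrix}\mathcal A&-M\\ Q\Gamma&-\mathcal A^T\end{bmatrix},\qquad \mathcal A=A_\rho-M\Pi .$$
The hypothesis of [5] is the following.

**(H0)** $M_{\rm mfg}$ has $n$ eigenvalues in each open half plane, and its stable subspace is a graph over the first $n$ coordinates.

Under (H0), system (1) has a unique solution for every $x_0$. We define the *index*
$$\kappa=\#\{\text{eigenvalues of }M_{\rm mfg}\text{ with negative real part}\}-n .$$

We fix $\rho$ and $\sigma>0$, and consider a sequence of models with $n\to\infty$. The following is assumed throughout.

**(A1)** $A,Q,M$ are deterministic, $M>0$, and the operator norms of $A,Q,Q^{-1},M,M^{-1}$ are bounded uniformly in $n$. The coupling is $\Gamma=\sigma n^{-1/2}G$, where $G$ has independent real $N(0,1)$ entries.

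The dynamics are called *reversible* if $AM=MA^T$. Our main result concerns the opposite situation. Let $\|\cdot\|_F$ be the Frobenius norm.

**(A2)** $\liminf_n n^{-1}\|AM-MA^T\|_F^2>0$.

### A. Our Approach and Contributions

Define
$$T(\omega)=\big[Q+(A_\rho-i\omega I)^*M^{-1}(A_\rho-i\omega I)\big]^{-1}Q,\qquad \sigma_n=\Big(\max_{\omega\in\mathbb R}\tfrac1n\|T(\omega)\|_F^2\Big)^{-1/2}.$$
The matrix $T$ is the frequency response of a single agent that tracks a given target. Under (A1) we prove three results.

1. If $\limsup\sigma/\sigma_n<1$, then (H0) holds with probability tending to one (Theorem 3).
2. If $\liminf\sigma/\sigma_n>1$ and (A2) holds, then $\sup_j\mathbb P(\kappa=j)\to0$. Thus, with probability tending to one, (1) has either no solution for almost every $x_0$ or a continuum of solutions for every $x_0$. If $Q$ is a multiple of $I$, each alternative has limiting probability $1/2$ (Theorem 9).
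3. If $\liminf\sigma/\sigma_n>1$ and $AM=MA^T$, then with probability tending to one (1) has no solution for almost every $x_0$ (Theorem 10).

In these cases, therefore, the game itself becomes ill posed at the point where (H0) stops holding. The social optimization problem with the same data has no such transition (Section V).

The question is analogous to May's question on the stability of large random systems [14], and Frobenius norm formulas for spectral boundaries appear in [1]. There is an essential difference. Stability is lost as soon as one eigenvalue crosses the imaginary axis. In a game, eigenvalues cross in both directions, and (H0) survives if the crossings cancel. The main work is to show that exact cancellation is improbable.

We write $\kappa$ as a winding number, as is done for rational expectations models [3], [17]. Random winding numbers have been computed for an exactly solvable complex ensemble in [4]; our matrices are real and have a general deterministic part. After conditioning on all but one row of $G$, we obtain the winding number of a planar Gaussian process. This process passes very close to the origin at many frequencies. We show that the side on which it passes can be switched independently at each of them, and conclude by an argument of Littlewood–Offord type [7].

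The supporting estimates adapt known techniques: self-consistent resolvent equations [8], conditioning on an eigenvector [6], and the geometric approach to delocalization [19], [20].

Section II relates the solution set to $\kappa$ and treats weak coupling. Section III treats strong coupling under (A2). Section IV extends the analysis to reversible dynamics. Section V gives an example, and Section VI concludes.

*Notation.* Positive constants $c,C,C_p$ do not depend on $n$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $s_{\min}$ for the least singular value, and $P_E$ for the orthogonal projection on $E$. Real subspaces are complexified when needed. A hat deletes the last row of a matrix.

## II. Solution of the Game under Weak Coupling

### A. The Transformation

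The substitution $p=\Pi x+s$ shows that $M_{\rm mfg}$ is similar to
$$\begin{bmatrix}A_\rho&-M\\-Q(I-\Gamma)&-A_\rho^T\end{bmatrix}.$$
Put $J=M^{-1}(AM-MA^T)M^{-1}$ and
$$Z(z)=\sigma^{-1}Q^{-1}\big[Q+(A_\rho^T+izI)M^{-1}(A_\rho-izI)\big]=Z_0+izZ_1+z^2Z_2,\qquad Y(z)=Z(z)-n^{-1/2}G .$$
The matrices $Z_j$ are real, with $Z_1=\sigma^{-1}Q^{-1}J$ and $Z_2=\sigma^{-1}Q^{-1}M^{-1}$.

Eliminating $p$, we see that $\det Y(z)$ is a nonzero constant times $\det(izI-M_{\rm mfg})$. The first blocks of the eigenvectors of $M_{\rm mfg}$ are the null vectors of $Y(z)$. Since $Y(-\omega)=\overline{Y(\omega)}$, the argument principle gives
$$\pi\kappa=\text{the increment of }\arg\det Y(\omega)\text{ over }0\le\omega<\infty, \tag{2}$$
whenever there is no eigenvalue on the imaginary axis.

Write $\tau(z)=n^{-1}\|Z(z)^{-1}\|_F^2$. On the real line $\tau$ is even and has maximum $(\sigma/\sigma_n)^2$. Fix a constant $\Omega$ such that $s_{\min}(Z(\omega))\ge5$ for $\omega\ge\Omega$. Both $Z$ and $Z^{-1}$ are uniformly bounded in a fixed complex neighborhood of $[0,\Omega]$.

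### B. The Index and the Solution Set

**Proposition 1.** For each $n$ the following holds almost surely.

(i) If $J\ne0$, then $M_{\rm mfg}$ has no imaginary eigenvalue, and (H0) is equivalent to $\kappa=0$. If $\kappa\ge0$, the solutions of (1) form an affine space of dimension $\kappa$ for every $x_0$. If $\kappa<0$, a solution exists only for $x_0$ in an affine subspace of codimension $|\kappa|$.

(ii) If $J=0$, then (H0) holds unless there is an imaginary eigenvalue. If there is one, (1) has no solution for almost every $x_0$.

*Proof.* The rescaled system has exponentially decaying forcing. Integrating its non-stable part from infinity gives one exponentially decaying solution. The initial values of all such solutions form a translate of the stable subspace. It therefore suffices to find the rank of the projection of that subspace on the first $n$ coordinates.

The eigenvalue equation is
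$$(\lambda^2I-\lambda MJ-K)x=0,\qquad K=M(Q+A_\rho^TM^{-1}A_\rho-Q\Gamma),$$
and $K$ has a density. If $J=0$, the eigenvalues are the two square roots of each eigenvalue of $K$. Almost surely $K$ has $n$ distinct nonzero eigenvalues, and (ii) follows.

Let $J\neq0$. Call a complex matrix $K$ *generic* if the $2n$ eigenvalues are distinct and nonzero, no two sum to zero, and any $n$ of the vectors $x$ are independent. Genericity implies (i), since the rank in question is then $\min(n,n+\kappa)$. The generic set is open in the Euclidean topology and has a constructible complement. If it is nonempty, that complement lies in a proper algebraic set, whose real points have measure zero. So one generic $K$ suffices.

The matrix $MJ$ is nonzero with trace zero, so it is not scalar. Hence some conjugate $H=S^{-1}MJS$ has no zero entry. Take $K=t^{-2}S\,{\rm diag}(d_j^2)S^{-1}$, with the $d_j^2$ distinct and nonzero. As $t\to0$, first order perturbation gives
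$$t\lambda_j^\pm=\pm d_j+\tfrac t2H_{jj}+O(t^2),\qquad S^{-1}x_j^\pm=e_j\pm td_j\sum_{l\ne j}\frac{H_{lj}}{d_j^2-d_l^2}e_l+O(t^2).$$
The conditions on the eigenvalues hold for small $t\ne0$.

A selection of $n$ of these vectors uses some set $\mathcal I$ of indices twice and omits a disjoint set $\mathcal I'$ of the same size $r$. Its determinant is
$$\pm(2t)^r\prod_{j\in\mathcal I}d_j\cdot\det\Big[\frac{H_{lj}}{d_j^2-d_l^2}\Big]_{l\in\mathcal I',\,j\in\mathcal I}+O(t^{r+1}).$$
The last determinant is a nonzero rational function of $d$. To see this, match $\mathcal I$ with $\mathcal I'$ and let the matched values approach each other; one term then dominates. A generic $d$ and a small $t$ work for all selections. ∎

### C. Preliminaries on Small Singular Values

We use Meyer's inequality [16, Sec. 1.5]. If $\xi$ is a standard Gaussian vector, $v$ is a smooth vector field and $p\geq2$, then
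$$\Big\|\sum_a(\xi_av_a-\partial_av_a)\Big\|_p\le C_p\big(\|\,|v|\,\|_p+\|\,\|\nabla v\|_F\|_p\big),$$
where $C_p$ does not depend on the dimension.

**Lemma 2.** Let $Z$ be a deterministic complex matrix with $\|Z\|,\|Z^{-1}\|\le C$. Put $\tau=n^{-1}\|Z^{-1}\|_F^2$ and $Y=Z-n^{-1/2}G$, and let $n^{-1/8}\le\theta\le1$.

(i) If $\tau\le1-\theta$, then $s_{\min}(Y)>n^{-3/4}$ w.o.p.

(ii) If $\tau\ge1+\theta$, $0<t\le\sqrt n$ and $h=t/n$, then for every $p\ge2$,
$$\mathbb P\big({\rm tr}\,h^2(YY^*+h^2)^{-1}<c\theta t\big)\le C_p(\theta^2t)^{-p}.$$

*Proof.* Let $\mathbf Y=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix}$, define $\mathbf Z$ likewise, and let $\mathbf R=(\mathbf Y-ih)^{-1}$ for $0<h\le1$. Put
$$m=\tfrac hn{\rm tr}(YY^*+h^2)^{-1},\qquad q=h+m .$$
Each diagonal block of $\mathbf R$ has trace $inm$, and $\|\mathbf R\|_F^2=2nm/h$.

Let $E^{ab}=e_ae_{n+b}^T+e_{n+b}e_a^T$. The derivative with respect to $G_{ab}$ is $\partial_{ab}\mathbf R=n^{-1/2}\mathbf RE^{ab}\mathbf R$. Also $\sum_{a,b}E^{ab}\mathbf RE^{ab}=inmI+\mathbf R^\sharp$, where $\mathbf R^\sharp$ is the transpose of the off-diagonal block part of $\mathbf R$. Hence
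$$(\mathbf Z-iq)\mathbf R=I+\mathbf D+n^{-1}\mathbf R^\sharp\mathbf R,\qquad \mathbf D=n^{-1/2}\sum_{a,b}(G_{ab}-\partial_{ab})E^{ab}\mathbf R. \tag{3}$$

Let $\langle\cdot\rangle={\rm tr}(\cdot)/2n$, and let $\mathbf B$ be deterministic with $\|\mathbf B\|\le1$. The field $v_{ab}=n^{-1/2}\langle\mathbf BE^{ab}\mathbf R\rangle$ satisfies $|v|\le Cn^{-3/2}\|\mathbf R\|_F$ and $\|\nabla v\|_F\le Cn^{-2}\|\mathbf R\|_F^2$. Both bounds are at most $Cq/(nh)$. Thus $\|\langle\mathbf B\mathbf D\rangle\|_p\le C_p\|q\|_p/(nh)$.

The same bound holds for $\sup_{y\ge0}|\langle(\mathbf Z-iy)^{-1}\mathbf D\rangle|$. Indeed, $(\mathbf Z-iy)^{-1}$ vanishes at infinity and its derivative has norm at most $C/(1+y^2)$. Multiplying (3) by $(\mathbf Z-iq)^{-1}$ and taking the trace, we obtain
$$\Big|q-h-\frac qn{\rm tr}(Z^*Z+q^2)^{-1}\Big|\le\Xi,\qquad \|\Xi\|_p\le\frac{C_p\|q\|_p}{nh}. \tag{4}$$

(i) Take $h=n^{-3/4}$. By (4), $\theta q\le h+\Xi$, so $\|q\|_p\le2h/\theta$. If $s_{\min}(Y)\le h$, then $q\ge1/(2nh)$. This has probability at most $(4nh^2/\theta)^p\le(4n^{-3/8})^p$.

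(ii) We may assume that $t$ exceeds a large constant depending on $p$. Then (4) gives $q\le C+\Xi$, hence $\|q\|_p\le C$, at every scale between $h$ and $1$.

Let $q_0=c\theta$ with $c$ small. For $q\le q_0$ we have $n^{-1}{\rm tr}(Z^*Z+q^2)^{-1}\ge1+\theta/2$. So $q\in[q_0/2,q_0]$ forces $\Xi\ge\theta q_0/4$.

As a function of the scale, $q$ satisfies $q(h)\ge h$ and $q(h)\ge q(2h)/2$. If $q(h)<q_0$, it follows that $q(2^jh)\in[q_0/2,q_0]$ for some $j\ge0$ with $2^jh\le q_0$. This has probability at most $\sum_jC_p(\theta^22^jt)^{-p}$. Otherwise the trace in (ii), which equals $t(q-h)$, is at least $tq_0/2$. ∎

### D. Existence and Uniqueness below the Threshold

**Theorem 3.** Assume (A1) and $\limsup\sigma/\sigma_n<1$. Then (H0) holds w.o.p. On this event (1) has a unique solution for every $x_0$ and $\eta$.

*Proof.* We have $\|G\|\le3\sqrt n$ w.o.p. Then $Z(\omega)-tn^{-1/2}G$, with $0\le t\le1$, is invertible if $\omega\ge\Omega$ or $t\le c$. On $[0,\Omega]\times[c,1]$, apply Lemma 2(i) to $Z(\omega)/t$ at the points of a grid of mesh $1/n$. By Lipschitz continuity the matrix is invertible on the whole rectangle w.o.p.

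So no eigenvalue meets the imaginary axis as the coupling moves from $0$ to $\Gamma$. At coupling $0$ the index is zero. Hence $\kappa=0$, and Proposition 1 applies. ∎

## III. Loss of Existence or Uniqueness under Strong Coupling

From now on $\liminf\sigma/\sigma_n>1$. Since $\tau$ is uniformly Lipschitz, there is an interval $\mathcal J\subset[2c,\Omega-c]$ of length at least $c$ such that $\tau\ge1+c$ within complex distance $c$ of $\mathcal J$.

### A. Null Vectors of the First $n-1$ Rows

Let $g^T$ be the last row of $G$, and let $X(z)=\hat Y(z)$. For fixed $z$, the matrix $X(z)$ almost surely has rank $n-1$. Let $b(z)$ be a unit null vector, and put
$$E(z)={\rm span}_{\mathbb R}({\rm Re}\,b,{\rm Im}\,b),\qquad f(z)=\sqrt n\,e_n^TY(z)b(z)=\sqrt n\,e_n^TZ(z)b(z)-g^Tb(z).$$
Then $\det Y(z)$ equals $f(z)$ times a nonzero factor that does not involve $g$. Let $X_b$ be the restriction of $X(z)$ to $b^\perp$, and put $\Delta=\det X_b$ in orthonormal coordinates.

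If ${\rm Im}\,\hat Z(z)\ne0$, then $\dim E(z)=2$ almost surely. Indeed, a real null vector would lie in $\ker{\rm Im}\,\hat Z(z)$, whereas the null line of ${\rm Re}\,X(z)$ has a density. If ${\rm Im}\,\hat Z(z)=0$, then $\dim E(z)=1$.

**Lemma 4.** Condition on the line spanned by $b=b(z)$, and write $E=E(z)$. Then $\hat GP_E$ is determined, and $\hat GP_{E^\perp}$ has the standard Gaussian law reweighted by $|\Delta|^{\dim E}$. Moreover:

(i) In any real orthonormal coordinates, the law of one row of $\hat GP_{E^\perp}$ given the other rows has a density of $L^2$ norm at most $C$ with respect to the standard Gaussian law. The same is true for columns.

(ii) If $\dim E=2$ and $v\in\mathbb C^{n-1}$ is a function of $b$, then $\mathbb E\big[|P_{E^\perp}X_b^{-1}v|^2\mid b\big]\le2n|v|^2$.

*Proof.* The fiber over $b$ is the affine space $\hat Gb=\sqrt n\hat Zb$, up to a null set. The differential of $\hat G\mapsto b$ is $d\hat G\mapsto n^{-1/2}X_b^{-1}(d\hat G\,b)$. Its normal Jacobian is $|\Delta|^{-\dim E}$ times a function of $b$. The coarea formula gives the conditional law.

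The determinant $\Delta$ is affine in each row and in each column. The $L^1$, $L^2$ and $L^4$ norms of an affine function of a Gaussian vector are comparable. This proves (i).

For a real unit vector $x$, the gradient of $\Delta$ with respect to the row $x^T\hat GP_{E^\perp}$ has norm $n^{-1/2}|\Delta|\,|P_{E^\perp}X_b^{-1}x|$. Under the Gaussian law an affine function satisfies $\mathbb E|\nabla\Delta|^2\le\mathbb E|\Delta|^2$. After reweighting, this says $\mathbb E[|P_{E^\perp}X_b^{-1}x|^2\mid b]\le n$. Apply it to the real and imaginary parts of $v$. ∎

**Lemma 5.** Let $z$ lie in the fixed neighborhood of $[0,\Omega]$, with $\tau(z)\ge1+\theta$ and $n^{-1/8}\le\theta\le1$. For $\omega'\in(0,\Omega]$ put
$$E=E(\omega'),\qquad L=\hat Z_1E+\hat Z_2E,\qquad \mathcal N=\{w\in E^\perp:X(z)w\in L\}.$$
For each deterministic real unit vector $x$ there is a random variable $\Theta$, with $\|\Theta\|_p\le C_p\theta^{-2}$ for all $p$, such that
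$$\sqrt n\,|x^Tb(z)|\le\Theta,\qquad \sqrt n\,\big(|x^Tw|+|X(z)w|\big)\le\Theta|w|\quad\text{for all }w\in\mathcal N .$$

*Proof.* Condition on $b(\omega')$. We first bound $x^Tw$, allowing $x$ to depend on $b(\omega')$. We may assume $x\in E^\perp$.

Let $X_0$ be the restriction of $P_{L^\perp}X(z)$ to $(E+\mathbb Rx)^\perp$. For $t\le\sqrt n$ and $h=t/n$, put $S=h^2(X_0X_0^*+h^2)^{-1}$. We obtain $X_0$ from $Y(z)$ by deleting some columns and at most five rows. By interlacing and Lemma 2(ii), ${\rm tr}\,S\ge c\theta t-5$ outside an event of unconditional probability $C_p(\theta^2t)^{-p}$.

A unit vector $w\in\mathcal N$ satisfies $P_{L^\perp}X(z)w=0$. Since $\|S^{1/2}X_0\|\le h$, it follows that
$$|x^Tw|\;\big|S^{1/2}P_{L^\perp}(\sqrt n\hat Zx-\hat Gx)\big|\le t/\sqrt n .$$
The matrix $S$ satisfies $0\le S\le I$ and does not involve the column $\hat Gx$. If this column were standard Gaussian, Anderson's inequality and a Chernoff bound would show that the second factor is at most $1$ with probability at most
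$$e\det(I+2{\rm Re}\,S)^{-1/2}\le e\cdot3^{-{\rm tr}\,S/2}.$$
By Lemma 4(i), the true probability is at most $C$ times the square root of this number. Therefore
$$\mathbb P\Big(\sup_{w\in\mathcal N,\,|w|=1}\sqrt n|x^Tw|>t\Big)\le C_p(\theta^2t)^{-p}+Ce^{-c\theta t}.$$
This gives the moment bound. The same argument with $E=L=0$ and no conditioning bounds $x^Tb(z)$.

Finally let $l$ range over a real orthonormal basis of $L$. The components of $\sqrt nX(z)w$ are $\sqrt n\,l^T\hat Zw-l^T\hat Gw$. The first term is covered by the bound just proved. The space $\mathcal N$ does not involve the row $l^T\hat GP_{E^\perp}$, and almost surely it has dimension at most four. By Lemma 4(i), the restriction of that row to $\mathcal N$ has bounded moments. ∎

### B. The Motion of the Plane $E(\omega)$

For the rest of this section assume (A2). By Proposition 1 and Fubini's theorem, almost surely $X(\omega)$ has rank $n-1$ for all real $\omega$. Otherwise $Y(\omega)$ would be singular for every $g$.

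After a change of phase, a unit vector $y\in\mathbb C^n$ has the form $d_1o_1+i\,d\,o_2$, where $o_1,o_2$ are real and orthonormal and $d_1\ge d\ge0$. We write $d=d(y)$ and $O=[o_1,o_2]$.

**Lemma 6.** There is an event $\mathcal E$, determined by $\hat G$ and of probability at least $1-Ce^{-cn}$, on which $\|\hat G\|\le3\sqrt n$ and the following holds. If $0<\omega\le\Omega$, $|y|=1$ and $|X(\omega)y|\le c\omega$, then $d(y)\ge c\omega$ and
$$|\hat Z_1O\xi_1+\hat Z_2O\xi_2|\ge c\,|(\xi_1,\xi_2)|\qquad\text{for all }\xi_1,\xi_2\in\mathbb C^2. \tag{5}$$
If $X(\omega)y=0$, there is also a real $2\times2$ matrix $\Lambda$ with $\|\Lambda\|\le C$ and
$$({\rm Re}\,X(\omega))O+\hat Z_1O\Lambda=0. \tag{6}$$

*Proof.* Write $X_R={\rm Re}\,X(\omega)$. We claim that, with the stated probability, the following hold for all $\omega\in[0,\Omega]$.

(a) $|X_Rx|+|\hat Z_1x|\ge c$ for all real unit vectors $x$.

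(b) Given a constant $K$, if $O$ has two orthonormal columns, $\|\Lambda\|\le K$ and $\|X_RO+\hat Z_1O\Lambda\|\le c_K$, then (5) holds with the constant $c_K$.

For (b) it suffices to treat real unit vectors $(\xi_1,\xi_2)$. Since $J$ is skew and $M^{-1}$ is symmetric, (A2) gives $\|t_1Z_1+t_2Z_2\|_F^2\ge cn(t_1^2+t_2^2)$ for real $t_1,t_2$. So the bounded linear map $O\mapsto\hat Z_1O\xi_1+\hat Z_2O\xi_2$ has at least $cn$ singular values above $c$. The frames on which it has norm at most $2\epsilon$ thus have a $C\epsilon$-net of size $(C/\epsilon)^{2n-cn}$.

For a fixed frame, $n^{-1/2}\hat GO$ lies within $C\epsilon$ of a given matrix with probability at most $(C\epsilon)^{2n-2}$. The parameters $(\omega,\Lambda,\xi_1,\xi_2)$ have an $\epsilon$-net of size $(C/\epsilon)^9$. On $\{\|\hat G\|\le3\sqrt n\}$, a union bound gives the failure probability $C^n\epsilon^{cn-11}$. This proves (b) when $\epsilon$ is a small constant. The same argument with one column and the map $\hat Z_1$ proves (a).

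Now put $\epsilon=|X(\omega)y|$. Taking real and imaginary parts gives
$$|d_1X_Ro_1-\omega d\hat Z_1o_2|\le\epsilon,\qquad |dX_Ro_2+\omega d_1\hat Z_1o_1|\le\epsilon .$$
Applying (a) to $o_1$ gives $c\le C(d+\epsilon)/\omega$. Hence $d\ge c\omega$ when $\epsilon/\omega$ is small. The matrix
$$\Lambda=\begin{bmatrix}0&\omega d_1/d\\-\omega d/d_1&0\end{bmatrix}$$
is then bounded, and $\|X_RO+\hat Z_1O\Lambda\|\le C\epsilon/\omega$. Now apply (b). ∎

On $\mathcal E$, the planes $E(\omega)$ depend smoothly on $\omega\in(0,\Omega]$. Choose orthonormal frames $O(\omega)$ with $O^TO'=0$. Relations (5) and (6) persist under a change of frame and determine $\Lambda(\omega)$. If $b=O\xi$, they give $\Lambda\xi=i\omega\xi$. Define the real row vectors
$$\mu(\omega)=\sqrt n\,e_n^T\big[(Z_0+\omega^2Z_2)O+Z_1O\Lambda\big],\qquad F(\omega)=\mu(\omega)-g^TO(\omega).$$
Then $f=F\xi$, and so
$$d(b)|F|\le|f|\le|F|,\qquad |f|\ge\sqrt n\,s_{\min}(Y(\omega)). \tag{7}$$
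In particular, $\det Y(\omega)=0$ if and only if $F(\omega)=0$. Given $\hat G$, the vector $F(\omega)$ is Gaussian with mean $\mu(\omega)$ and covariance $I_2$.

Put $V=|\mu'|+\|O'\|_F$. Let $\tilde b(z)$ be the vector of cofactors of $X(z)$ with common zeros removed, and let
$$\chi=|\tilde b\wedge\tilde b'|^2/|\tilde b|^4 .$$
This is the squared angular speed of the line spanned by $b(z)$.

**Lemma 7.** (i) For $\omega\in(0,\Omega]$, $\mathbb E[\|O'\|_F^2;\mathcal E]\le Cn$ and $\mathbb E[V;\mathcal E]\le Cn$.

(ii) If also $\omega\ge\theta$ and $\tau(\omega)\ge1+\theta$, where $n^{-1/8}\le\theta\le1$, then $\mathbb E[V;\mathcal E]\le C\theta^{-3}\sqrt n$.

(iii) If ${\rm dist}(z,\mathcal J)\le n^{-1/2}$, then $\mathbb E[\chi(z);\mathcal E]\le Cn$.

*Proof.* The derivative of $b$ orthogonal to $b$ is $b'=-X_b^{-1}X'b$, and $\chi=|b'|^2$. Put $w=P_{E^\perp}b'$.

(i) We have $w=O'\xi$, so $\|O'\|_F\le|w|/d$ with $d=d(b)$. Since $X(\omega)\bar b=2i\omega\hat Z_1\bar b$, the map $P_{E^\perp}X_b^{-1}$ annihilates $\hat Z_1\bar b$. In the formula for $w$ we may therefore replace $X'b$ by
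$$v=i\hat Z_1(b-\bar b)+2\omega\hat Z_2b .$$
With the phase of $b$ chosen as above, $|v|\le C(d+\omega)$. On $\{d\ge c\omega\}$, Lemma 4(ii) now gives $\mathbb E[|w|^2/d^2\mid b]\le Cn$.

Differentiating (6) and using (5), we get $\|\Lambda'\|\le C(1+\|O'\|)$. Hence $|\mu'|\le C\sqrt n(1+\|O'\|)$, and (i) follows.

(ii) The vector $w$ belongs to the space $\mathcal N$ of Lemma 5 with $z=\omega'=\omega$. For the fixed vectors $x$ that occur in $\mu$, that lemma gives $\sqrt n|x^TO|\le C\Theta/\theta$ and $\sqrt n|x^TO'|\le C\Theta|w|/d$. Thus
$$|\mu'|\le C\sqrt n+C\theta^{-1}\Theta(1+|w|/d).$$
Apply the Cauchy–Schwarz inequality.

(iii) Lemma 6 applies to $y=b(z)$ and $\omega={\rm Re}\,z$. It gives $|X(z)\bar b|=2|{\rm Im}\,\hat Z(z)\bar b|\ge c$. Write $b'=w+\gamma P_{b^\perp}\bar b$. Applying $X(z)$ gives $|\gamma|\le C(1+|w|)$. Finally, $\mathbb E|w|^2\le Cn$ by Lemma 4(ii). ∎

Let $\alpha(\omega,\omega')$ denote the smallest principal angle between $E(\omega)$ and $E(\omega')$.

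**Lemma 8.** (i) Fix $\varepsilon\in(0,1/2)$. With probability tending to one,
$$\tan\alpha(\omega,\omega')\ge n^{1/2-\varepsilon}|\omega-\omega'| \tag{8}$$
for all $\omega\in\mathcal J$ and $\omega'\in(0,\Omega]$ with $|\omega-\omega'|\ge1/n$.

(ii) There is a constant $a\in(0,1/20]$ such that, with probability tending to one,
$$\inf_{0<\omega\le\Omega}|F(\omega)|\ge n^{-1+a/2}. \tag{9}$$

*Proof.* (i) Fix the pair, and let $O,\Lambda$ correspond to $\omega'$. Write $b(\omega)=O\xi+w$ with $w\perp E(\omega')$. By (6),
$$-X(\omega)w=(\omega^2-\omega'^2)\hat Z_2O\xi+\hat Z_1O(i\omega I-\Lambda)\xi .$$
So $w\in\mathcal N$. By (5) and Lemma 5, w.o.p.
$$c|\omega-\omega'|\,|\xi|\le|X(\omega)w|\le n^{-1/2+\varepsilon/2}|w| .$$
In particular $w\ne0$, and Lemma 6 gives $d(w/|w|)\ge c$.

Every vector of $E(\omega)$ has the form ${\rm Re}(\gamma b(\omega))$ with $\gamma\in\mathbb C$. Its component in $E(\omega')$ has norm at most $|\gamma||\xi|$, and its orthogonal component has norm at least $c|\gamma||w|$. This proves (8) for the pair, with a factor $cn^{\varepsilon/2}$ to spare.

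By Lemma 7(i), $\int_0^\Omega\|O'\|_F^2\le n^2$ with probability tending to one. Then the planes move by at most $n^{-4}$ over an interval of length $n^{-10}$. A union bound over a grid of that mesh completes the proof.

(ii) Let $\theta=n^{-1/20}$. The function $n^{-1}{\rm tr}[Z(z)^{-1}Z(-z)^{-T}]-1$ is holomorphic and uniformly bounded in a fixed neighborhood of $[0,\Omega]$. It equals $\tau-1$ on the real axis and has modulus at least $1/2$ at $\Omega$. Cartan's estimate [13, Lecture 11] shows that the subset of $[0,\Omega]$ on which such a function has modulus at most $\theta$ has measure at most $C\theta^c$.

Use Lemma 7(i) on this subset and on $(0,\theta]$, and Lemma 7(ii) on the rest of $\mathcal U=\{\omega\in(0,\Omega]:\tau(\omega)>1-\theta\}$. For some $a\in(0,1/20]$ we obtain
$$\mathbb E\Big[\int_{\mathcal U}V\,d\omega;\,\mathcal E\Big]\le Cn^{1-a}.$$

By Lemma 2(i), a net argument and (7), w.o.p. $|F|\ge n^{-1/4}/2$ outside $\mathcal U$, and in particular at $\Omega$. Put $r=n^{-1+a/2}$. If (9) fails, $|F|$ must pass between $r$ and $2r$, so
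$$\int_{\mathcal U}|F'|\,1_{\{|F|\le2r\}}\,d\omega\ge r .$$
Given $\hat G$, the vectors $F(\omega)$ and $F'(\omega)$ are independent because $O^TO'=0$. The integrand therefore has conditional mean at most $2r^2V$. By Markov's inequality, (9) fails with probability at most $Crn^{1-a}+o(1)=o(1)$. ∎

### C. Anticoncentration of the Index

**Theorem 9.** Assume (A1), (A2) and $\liminf\sigma/\sigma_n>1$. Then
$$\lim_{n\to\infty}\ \sup_{j\in\mathbb Z}\mathbb P(\kappa=j)=0 .$$
In particular, $|\kappa|\to\infty$ in probability, and the probability of (H0) tends to zero. If in addition $Q$ is a multiple of $I$, each of the following events has probability tending to $1/2$:

(i) system (1) has no solution for almost every $x_0$;

(ii) system (1) has a continuum of solutions for every $x_0$.

*Proof.* Fix an integer $k$ and a number $K$. Constants may depend on both, except in (10) and in the final bound. With $a$ from Lemma 8, put
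$$\varepsilon=a/100,\qquad \delta=n^{-1/2+2\varepsilon},\qquad \ell_1=n^{-1/2-\varepsilon},\qquad \ell=n^{-1/2-6\varepsilon}.$$
Choose intervals $\mathcal J_1,\dots,\mathcal J_k\subset\mathcal J$ whose lengths and mutual distances are at least $c$.

*Step 1: Regular frequencies.* Let $\mathbb D(\omega,r)$ be the complex disc with center $\omega$ and radius $r$. Call $\omega\in\mathcal J$ *regular* if
$$|\mu(\omega)|\le K,\qquad \int_{\mathbb D(\omega,\ell_1)}\chi\le n^{-\varepsilon},$$
$$\int_{\mathbb D(\omega,\ell_1)}n|e_n^TZb|^2\le n^{2\varepsilon}\ell_1^2,\qquad \int_{|\omega'-\omega|\le n^{-a/4}}V\le n^{1/2-a/4+\varepsilon}.$$
These conditions involve only $\hat G$. On $\mathcal E$ we have $|\mu(\omega)|\le C\sqrt n|e_n^TZ(\omega)b(\omega)|$ for $\omega\in\mathcal J$. By Lemmas 5 and 7, a given frequency fails to be regular with probability at most $C/K^2+o(1)$. Therefore, with probability at least
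$$1-Ck/K^2-o(1), \tag{10}$$
the event $\mathcal E$ and the bound (8) hold, and the regular frequencies of each $\mathcal J_j$ form a set $\mathcal R_j$ of measure at least $|\mathcal J_j|/2$.

Fix such a $\hat G$. In Steps 2–4 probabilities refer to $g$ alone, and all estimates are uniform in $\hat G$.

We record a consequence of regularity. The function $\log|\tilde b\wedge\tilde b'|$ is subharmonic, and the Laplacian of $\log|\tilde b|^2$ is $4\chi$. Hence the Laplacian of $\chi$ is at least $-8\chi^2$. If a nonnegative function with this property has a sufficiently small integral over a disc, its value at the center is at most an absolute constant times its average [15, Lemma 4.3.2].

For regular $\omega$ this gives $\chi\le Cn^{-\varepsilon}\ell_1^{-2}$ on $\mathbb D(\omega,\ell_1/2)$. On that disc the angle between $b(z)$ and $b(\omega)$ is $o(1)$. Thus
$$\beta_\omega(z)=\tilde b(z)\big/\big(b(\omega)^*\tilde b(z)\big)$$
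is holomorphic there, with $1\le|\beta_\omega|\le2$.

*Step 2: Many near zeros.* For regular $\omega$ let $\mathcal S_\omega=\{|f(\omega)|\le\delta\}$. Then $\mathbb P(\mathcal S_\omega)\ge c\delta^2$. Define
$$\mathcal C_j=\frac1{|\mathcal R_j|}\int_{\mathcal R_j}\frac{1_{\mathcal S_\omega}}{\mathbb P(\mathcal S_\omega)}\,d\omega,$$
so that $\mathbb E\,\mathcal C_j=1$.

For regular frequencies at distance $t$, consider the ratio
$$\mathbb P(\mathcal S_\omega\cap\mathcal S_{\omega'})\big/\big(\mathbb P(\mathcal S_\omega)\mathbb P(\mathcal S_{\omega'})\big).$$
If $t\ge n^{-1/4}$, the ratio is $1+o(1)$, because the means are bounded and the correlations tend to zero by (8). In general, the covariance of $F(\omega')$ given $F(\omega)$ is at least $(\sin^2\alpha)I_2$. So for every $t$ the ratio is at most
$$C\min(\delta^{-2},\,1+n^{2\varepsilon-1}t^{-2}).$$
Its integral over $t\le n^{-1/4}$ is $O(n^{-\varepsilon})$. Hence $\mathcal C_j\to1$ in $L^2$.

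For $\boldsymbol\omega=(\omega_1,\dots,\omega_k)\in\prod_j\mathcal R_j$, put $\mathcal S=\bigcap_j\mathcal S_{\omega_j}$. As above, $\mathbb P(\mathcal S)=(1+o(1))\prod_j\mathbb P(\mathcal S_{\omega_j})$. Since $\prod_j\mathcal C_j\to1$ in probability, every event $\mathcal B$ satisfies
$$\mathbb P(\mathcal B)\le\mathbb E\Big[1_{\mathcal B}\prod_j\mathcal C_j\Big]+o(1)\le\sup_{\boldsymbol\omega}\mathbb P(\mathcal B\mid\mathcal S)+o(1). \tag{11}$$

*Step 3: The near zeros are isolated and transversal.* Fix $\boldsymbol\omega$, and put $E_*=\sum_jE(\omega_j)$. By (8), the summands are orthogonal up to errors $O(n^{\varepsilon-1/2})$. We use the coordinates
$$g_\perp=P_{E_*^\perp}g,\qquad \zeta=(f(\omega_1),\dots,f(\omega_k))\in\mathbb C^k .$$
Given $\mathcal S$, these are independent, $g_\perp$ is standard Gaussian, and $|P_{E_*}g|\le C$. The conditional density of $\zeta$ is $1+o(1)$ times the uniform density on the polydisc $\{|\zeta_j|\le\delta\}$.

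Suppose $\ell\le|\omega-\omega_j|\le n^{-a/4}$. For a unit vector $x\in E(\omega)$, (8) gives
$$|P_{E_*^\perp}x|^2\ge\sin^2\alpha(\omega_j,\omega)-O(n^{\varepsilon-1/2})\ge cn^{-14\varepsilon}.$$
So the density of $F(\omega)$ given $\mathcal S$ is at most $Cn^{14\varepsilon}$.

Let $\varphi_j(z)=\sqrt n\,e_n^TY(z)\beta_{\omega_j}(z)$. We claim that, given $\mathcal S$, the following hold for all $j$ with probability $1-o(1)$:

- (a) $|F(\omega_j\pm\ell)|\ge n^{-8\varepsilon}$;
- (b) $|F(\omega)|>\delta n^{\varepsilon}$ whenever $\ell\le|\omega-\omega_j|\le n^{-a/4}$;
- (c) $|\varphi_j|\le Cn^\varepsilon$ on $\mathbb D(\omega_j,\ell_1/4)$.

The density bound proves (a). For (b), put $r=\delta n^\varepsilon$. If (a) holds and (b) fails, the integral of $|F'|1_{\{|F|\le2r\}}$ over the indicated range is at least $r$. We have $|F'(\omega)|\le n^\varepsilon V(\omega)$ apart from a Gaussian tail. The conditional probability of this failure is therefore at most
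$$Cn^{15\varepsilon}r\int_{|\omega-\omega_j|\le n^{-a/4}}V+o(1)\le Cn^{19\varepsilon-a/4}+o(1)=o(1).$$
For (c), regularity and Gaussian tails bound the average of $|\varphi_j|^2$ over $\mathbb D(\omega_j,\ell_1/2)$ by $Cn^{2\varepsilon}$. Subharmonicity then gives (c).

By (c) and Cauchy's estimate, $|\varphi_j''|\le Cn^{1+3\varepsilon}$ on the *window* $[\omega_j-\ell,\omega_j+\ell]$. Put $v_j=\varphi_j'(\omega_j)$. By (a), (7) and Taylor's formula, $\ell|v_j|\ge cn^{-8\varepsilon}-\delta-Cn^{-9\varepsilon}$. Consequently,
$$|v_j|\ge cn^{1/2-2\varepsilon},\qquad \varphi_j'=v_j\big(1+O(n^{-\varepsilon})\big)\ \text{ on the window}. \tag{12}$$

*Step 4: Independent switches.* Let $\mathcal H$ be the event that (9) holds, $|f(0)|\ge n^{-1/4}$ and $\|G\|\le3\sqrt n$. Its unconditional probability tends to one, since $f(0)$ is real Gaussian with variance one given $\hat G$.

Fix $g_\perp$, and suppose that some point of the corresponding polydisc satisfies $\mathcal H$ and (a)–(c). Define the $v_j$ at that point. Any other point of the polydisc is reached by adding $\sum_jg_j$ to $g$, where $g_j\in E(\omega_j)$ and $|g_j|\le C\delta$. This creates no zero of $\det Y$ on $[0,\infty)$ outside the windows, for the following reasons.

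- Within distance $n^{-a/4}$ of some $\omega_j$, the vector $F$ changes by at most $C\delta$, and (b) applies.
- Elsewhere in $(0,\Omega]$, (8) bounds the change by $C\delta n^{\varepsilon-1/2+a/4}=o(n^{-1+a/2})$, and (9) applies.
- At $\omega=0$, the real number $f(0)$ keeps its sign.
- For $\omega\ge\Omega$, we have $s_{\min}(Z(\omega))\ge5$ and $\|G\|\le4\sqrt n$.

On the $j$th window, $\varphi_j'$ changes by at most $C\delta/\ell_1=Cn^{3\varepsilon}$. By (12), throughout the polydisc
$$\varphi_j(\omega_j+t)=\zeta_j+tv_j\big(1+O(n^{-\varepsilon})\big),\qquad |t|\le\ell. \tag{13}$$
Since $\ell|v_j|/\delta\to\infty$, the values at the ends of the windows vary only by factors $1+o(1)$. Also $\det Y(\omega)/\det Z(\omega)\to1$ as $\omega\to\infty$. By homotopy, the total increment of $\arg\det Y$ outside the windows is constant on the polydisc up to $o(1)$.

On the $j$th window, $\det Y$ equals $\varphi_j$ times a continuous nonvanishing function that does not involve $g$. Suppose $|\sin\arg(\zeta_j/v_j)|\ge n^{-\varepsilon/2}$. Then $|\zeta_j+tv_j|\ge n^{-\varepsilon/2}|tv_j|$ for real $t$. So (13) gives $\varphi_j(\omega_j+t)=(\zeta_j+tv_j)(1+o(1))$. The increment of $\arg\varphi_j$ over the window is therefore
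$$-\pi\,{\rm sign}\,{\rm Im}(\zeta_j/v_j)+o(1).$$

Now use (2) and the fact that $\kappa$ is an integer. Outside a subset of the polydisc of relative measure $o(1)$,
$$\kappa=\kappa_0-\sum_{j=1}^k{\rm sign}\,{\rm Im}(\zeta_j/v_j),$$
where $\kappa_0$ does not depend on $\zeta$. Under the uniform law these signs are independent and fair. Their sum takes any given value with probability at most $k^{-1/2}$. Integrating over $g_\perp$, we obtain
$$\mathbb P(\{\kappa=j_0\}\cap\mathcal H\mid\mathcal S)\le k^{-1/2}+o(1),$$
uniformly in $j_0$ and $\boldsymbol\omega$.

*Step 5: Conclusion.* Combining this with (10) and (11) gives
$$\limsup_{n\to\infty}\ \sup_{j_0}\mathbb P(\kappa=j_0)\le k^{-1/2}+Ck/K^2 .$$
Let $K\to\infty$ and then $k\to\infty$.

If $Q$ is a multiple of $I$, then $Z(\omega)$ is Hermitian. Replacing $G$ by $G^T$ preserves its law and replaces $Y(\omega)$ by $Y(\omega)^*$. By (2), this replaces $\kappa$ by $-\kappa$. Hence $\mathbb P(\kappa<0)=\mathbb P(\kappa>0)\to1/2$, and Proposition 1 gives (i) and (ii). ∎

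## IV. Extension to Reversible Dynamics

When $AM=MA^T$, the spectrum of $M_{\rm mfg}$ is symmetric about the imaginary axis. The threshold is unchanged, but (H0) now fails because eigenvalues lie on the axis.

**Theorem 10.** Assume (A1), $AM=MA^T$ for every $n$, and $\liminf\sigma/\sigma_n>1$. With probability tending to one, $M_{\rm mfg}$ has an imaginary eigenvalue and (1) has no solution for almost every $x_0$.

*Proof.* Here $Z_1=0$ and $Y(\omega)$ is real. Lemmas 4 and 5 did not use (A2). Take $k$ equally spaced points $\omega_j\in\mathcal J$, and let $b_j$ be the normalized cofactor vector of $X(\omega_j)$. Then $\det Y(\omega_j)$ has the sign of $\mu_j-g^Tb_j$, where $\mu_j=\sqrt n\,e_n^TZ(\omega_j)b_j$. By Lemma 5, $\mathbb E\mu_j^2\le C$.

For $i\ne j$, write $b_i=\xi b_j+w$ with $w\perp b_j$. Then
$$X(\omega_i)w=-\xi(\omega_i^2-\omega_j^2)\hat Z_2b_j .$$
By Lemma 5, the left side and $e_n^TZ_2b_j$ both tend to zero in probability. Since $|Z_2b_j|\ge c$, it follows that $\xi\to0$ in probability. So, given $\hat G$, the variables $g^Tb_j$ are asymptotically independent.

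If there is no imaginary eigenvalue, then $\det Y(\omega)>0$ for all real $\omega$. With probability at least $1-2C/K^2$, at least half of the $\mu_j$ satisfy $|\mu_j|\le K$. The probability of having no imaginary eigenvalue thus has upper limit at most $2C/K^2+\Phi(K)^{k/2}$, where $\Phi$ is the normal distribution function. Let $k\to\infty$ and then $K\to\infty$, and apply Proposition 1(ii). ∎

## V. An Example

**Example 1.** Let $n$ be even and $Q=M=I$. Let $A_\rho$ be block diagonal with blocks $\begin{bmatrix}0&\nu\\-\nu&0\end{bmatrix}$, where $0<\nu^2\le1/5$. Then (A2) holds. The Hermitian matrix $T(\omega)$ has the eigenvalues $[1+(\omega\pm\nu)^2]^{-1}$, each with multiplicity $n/2$. With $p=1+\nu^2$,
$$\frac1n\|T(\omega)\|_F^2=\frac{p^2+(2p+4\nu^2)\omega^2+\omega^4}{[p^2+(2p-4\nu^2)\omega^2+\omega^4]^2}\le\frac1{p^2}.$$
The inequality follows from $p\ge6\nu^2$, and equality holds at $\omega=0$. Hence $\sigma_n=1+\nu^2$.

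For $\nu=0.4$, the probability of (H0) tends to one if $\sigma<1.16$. If $\sigma>1.16$, nonexistence and a continuum of solutions each have limiting probability $1/2$.

### A. Comparison

The usual sufficient conditions stop well short of this threshold. Keep $\nu=0.4$. The linear part of the best response map on discounted $L^2$ has norm at least $\|T(0)\Gamma\|$, as slowly varying inputs show. This tends to $2\sigma/1.16$, so a contraction in that norm requires $\sigma\le0.58$ in the limit. The largest eigenvalue of $(\Gamma+\Gamma^T)/2$ tends to $\sqrt2\sigma$. The monotonicity condition $\Gamma+\Gamma^T\le2I$ therefore requires $\sigma\le1/\sqrt2\approx0.71$.

For social optimization, the weight $Q(I-\Gamma)$ in Section II-A is replaced by $(I-\Gamma)^TQ(I-\Gamma)$. This matrix is almost surely positive definite. Since $M>0$, the Hamiltonian matrix has no imaginary eigenvalue. By [5], the equations of the social problem almost surely have a unique solution, for every $\sigma$ and every $n$.

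## VI. Conclusion

For fully actuated LQ mean field games with well conditioned data and Gaussian coupling, the invariant subspace condition holds with high probability below an explicit threshold. Above it, unique solvability fails with high probability, both under (A2) and for reversible dynamics. We have not treated strong coupling when $0<\|AM-MA^T\|_F^2=o(n)$, nor non-Gaussian entries or singular $M$. The rate at which the index diverges also remains open.
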